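\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]

\def\tr{^\top}
\def\Re{\mathbb R}
\DeclareMathOperator{\off}{off}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\spn}{span}

\title{Step-Size Thresholds for Galerkin Approximation of\\ Complementarity Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Galerkin method replaces a complementarity problem in $n$ variables by a problem in $k\ll n$ basis coefficients. Gordon~\cite{gordon} gave such a method that needs only two simple projections. Its answer, unlike the true solution, depends on a step size $\alpha$, and his analysis covers steps small enough to give a contraction. We ask how hard the approximation is to compute at other steps. For monotone linear complementarity problems the answer is governed by two explicit thresholds. Up to the first, the approximation can be computed in polynomial time. Past it, the problem is PPAD-hard, and under the exponential time hypothesis for PPAD, exhaustive search over $O(n^k)$ sign patterns has an essentially optimal exponent. Between the thresholds the problem is PPAD-complete for positive definite matrices. Past the second, it is NP-complete to decide whether the approximation exists. For example, the Galerkin approximation of a linear program is NP-hard at every step size, and that of the one-dimensional obstacle problem passes from polynomial time to PPAD-complete exactly at $\alpha=2$.
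\end{abstract}

\section{Background}

\subsection{Definitions}

Write $z_+=\max(z,0)$ and $z_-=\max(-z,0)$, componentwise. We call $M$ positive semidefinite if $u\tr Mu\geq0$ for all $u$, whether or not $M$ is symmetric. Given such an $M$ and $F(x)=Mx+q$, the monotone linear complementarity problem (LCP) asks for $x\geq0$ with $F(x)\geq0$ and $x\tr F(x)=0$. This is the variational inequality for $F$ on $C=\Re^n_+$. Let $\Phi$ be an $n\times k$ matrix of rank $k$, and let $\Pi_C$ and $\Pi_\Phi$ be the Euclidean projections onto $C$ and $\spn(\Phi)$.

\begin{definition}[Galerkin problem]
A Galerkin solution~\cite{gordon} with step $\alpha>0$ is a pair $(\bar x,\bar z)$ with
\begin{equation}\label{eq:fp}
\bar x=\Pi_C(\bar z)\qquad \bar z=\Pi_\Phi(\bar x-\alpha F(\bar x))
\end{equation}
The Galerkin problem is, given rational $M,q,\Phi$ of total length $\mathcal L$, to find such a pair or report that there is none.
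\end{definition}

With $\bar z=\Phi w$, condition~(\ref{eq:fp}) becomes
\begin{equation}\label{eq:G}
G(w)\equiv\Phi\tr\bigl(H(\Phi w)+\alpha q\bigr)=0,\qquad H(z)\equiv\alpha Mz_+-z_-
\end{equation}
Here $H+\alpha q$ is Robinson's normal map~\cite{robinson}. Its zeros are the points $z^*=x^*-\alpha F(x^*)$, where $x^*$ solves the LCP. The signs of $\Phi w$ divide $\Re^k$ into $O(n^k)$ cells, and $G$ is affine on each. So existence is in NP, and one linear program per cell solves the problem in time $\mathcal L^{O(k)}$.

\subsection{Step sizes}

Gordon~\cite{gordon} assumes that $I-\alpha F$ is a contraction, as it is when $F$ is $\beta$-strongly monotone and $L$-Lipschitz and $\alpha=\beta/L^2$. He bounds the error in terms of the representation error $\|z^*-\Pi_\Phi z^*\|$, and reduces~(\ref{eq:fp}) to a monotone LCP with a fast interior point method~\cite{projective}. Zawadzki, Gordon and Platzer~\cite{zgp} give perturbation bounds for strictly monotone LCPs. Zhao and Li~\cite{zhaoli} give sufficient conditions for the normal map to be monotone, including $\alpha<4\beta/L^2$.

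There are two reasons to look further. First, for a linear program no step gives a contraction. Second, the vector $z^*$ that the basis must represent depends on $\alpha$. If $F(x)=\beta x+p(x)$ with $p$ a smoothing operator, then $z^*$ is smooth at the large step $\alpha=1/\beta$ even though $x^*$ has kinks; Hinze~\cite{hinze} exploits this fact in optimal control. The earlier Galerkin method of Bertsekas~\cite{bertsekas} raises no such question, since its answer is independent of the step.

\begin{definition}[Thresholds]
Let $\off(u)$ be $Mu$ with its entries on the support of $u$ set to zero. Define
\[
\alpha_1(M)=\inf_{u}\frac{4u\tr Mu}{\|\off(u)\|^2}\qquad
\alpha_2(M)=\inf_{u\geq0}\frac{4u\tr Mu}{\|\off(u)_+\|^2}
\]
over vectors with nonzero denominator, where $\inf\emptyset=\infty$. The thresholds of a family of matrices are the infima over its members.
\end{definition}

Always $\alpha_1\leq\alpha_2$. Call a family \emph{repeatable} if, for each member $A$, we can construct in time $\poly(j)$ a member that has the direct sum of $j$ copies of $A$ as a principal submatrix, up to reordering.

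\subsection{Complexity}

The class PPAD~\cite{papadimitriou} is defined by the problem \textsc{End-of-Line}: given Boolean circuits $S,P$ with $P(0)=0\neq S(0)$, find $x$ with $P(S(x))\neq x$, or $x\neq0$ with $S(P(x))\neq x$. Let $m$ be the number of inputs and gates, with fan-in two. The exponential time hypothesis (ETH) for PPAD~\cite{bpr} says that this problem needs time $2^{m/\poly(\log m)}$. The ordinary ETH says that 3-SAT needs time exponential in the number of variables.

\begin{theorem}\label{thm:main}
Restrict $M$ to a repeatable family of rational positive semidefinite matrices with thresholds $\alpha_1,\alpha_2$, and fix a rational $\alpha>0$.
\begin{enumerate}
\item[(a)] If $\alpha\leq\alpha_1$, the Galerkin problem is solvable in polynomial time.
\item[(b)] If $\alpha>\alpha_1$, it is PPAD-hard, even on instances that have solutions. Under ETH for PPAD it is not solvable in time $2^{\poly(k)}\mathcal L^{O(k^{1-\epsilon})}$ for any $\epsilon>0$.
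\item[(c)] If $\alpha_1<\alpha<\alpha_2$ and the matrices are positive definite, a solution always exists, and finding one is PPAD-complete.
\item[(d)] If $\alpha>\alpha_2$, deciding whether a solution exists is NP-complete. Under ETH it cannot be done in time $\mathcal L^{o(k)}$.
\end{enumerate}
\end{theorem}

Parts (a) and (b) cover every step. The finer classification omits the single value $\alpha=\alpha_2>\alpha_1$. The lower bounds concern exact solutions and worst-case bases.

Hardness is known for LCPs~\cite{chung} and for linear equations with min and max operators~\cite{clss} when the instance can be encoded in the matrix. Here the matrix is monotone and uses copies of one fixed block. Our hard instances also have $q\geq0$, so $x^*=0$ solves the original LCP, and all of the difficulty comes from the projection. Lower bounds exponential in the input dimension are known for decision problems about shallow ReLU networks~\cite{fghs}. Part (b) needs such a bound for a problem that always has a solution, which we prove in Lemma~\ref{lem:eol}.

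\section{Small steps}

In this section $\beta\geq0$ is the least eigenvalue of $(M+M\tr)/2$, $L=\|M\|$, and $\alpha_i=\alpha_i(M)$. The map $H$ is linear on each orthant. Write $J_S$ for its matrix on the orthant whose positive coordinates are $S$, and put
\[
\mu_i=\bigl(1-\sqrt{\alpha/\alpha_i}\bigr)\min(1,\alpha\beta)
\]

\begin{lemma}\label{lem:signs}
If $\alpha\leq\alpha_1$, then $(z-z')\tr(H(z)-H(z'))\geq\mu_1\|z-z'\|^2$ for all $z,z'$. Otherwise $d\tr J_Sd<0$ for some $S$ and some rational $d$.

If $\alpha\leq\alpha_2$, then $z\tr H(z)\geq\mu_2\|z\|^2$ for all $z$. Otherwise $d\tr H(d)<0$ for some rational $d$.
\end{lemma}
\begin{proof}
Split $d=u+v$, with $u$ supported on $S$ and $v$ off $S$. Then $J_Sd=\alpha Mu+v$, so
\begin{equation}\label{eq:form}
d\tr J_Sd=\alpha u\tr Mu+\alpha v\tr\off(u)+\|v\|^2
\end{equation}
If $\alpha\leq\alpha_1$, the middle term has absolute value at most
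\[
2\alpha\|v\|\sqrt{u\tr Mu/\alpha_1}\leq\sqrt{\alpha/\alpha_1}\,(\alpha u\tr Mu+\|v\|^2)
\]
Hence $d\tr J_Sd\geq\mu_1\|d\|^2$, and we integrate along the segment from $z'$ to $z$. If $\alpha>\alpha_1$, pick $u$ with $4u\tr Mu<\alpha\|\off(u)\|^2$. A small perturbation that keeps its support makes $u$ rational. Taking $S$ to be this support and $v=-\alpha\off(u)/2$ makes~(\ref{eq:form}) negative.

The quantity $z\tr H(z)$ is~(\ref{eq:form}) with $u=z_+\geq0$ and $v=-z_-\leq0$. So the same argument, with $\off(u)_+$ in place of $\off(u)$, proves the second half.
\end{proof}

Below the first threshold, C\'ea's classical argument gives an error bound of the same form as Gordon's, whether or not his iteration converges.

\begin{lemma}\label{lem:cea}
If $\beta>0$ and $\alpha<\alpha_1$, there is exactly one Galerkin solution, and
\[
\|\bar x-x^*\|\leq\|\bar z-z^*\|\leq\frac{\sqrt{1+\alpha^2L^2}}{\mu_1}\,\|z^*-\Pi_\Phi z^*\|
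\]
\end{lemma}
\begin{proof}
The map $G$ is continuous and strongly monotone, so it has a unique zero. Since $H(\bar z)-H(z^*)$ is orthogonal to $\spn(\Phi)$,
\[
\mu_1\|\bar z-z^*\|^2\leq(\Pi_\Phi z^*-z^*)\tr(H(\bar z)-H(z^*))
\]
Now use $\|J_S\|\leq\sqrt{1+\alpha^2L^2}$ and the fact that $\Pi_C$ is nonexpansive.
\end{proof}

For part (a) we use the ellipsoid method~\cite{gls}, as L\"uthi~\cite{luthi} did for variational inequalities.

\begin{lemma}\label{lem:poly}
If $\alpha\leq\alpha_1$, the Galerkin problem is solvable in time $\poly(\mathcal L)$.
\end{lemma}
\begin{proof}
Minimizing $\|G\|_\infty$ over a closed cell is a linear program of polynomial size. So there are $R=2^{\poly(\mathcal L)}$ and $\delta=2^{-\poly(\mathcal L)}$ such that each minimum is either $0$ or at least $\delta$, and such that $G$ has a zero of norm at most $R$ if it has any. It suffices to find $w$ with $\|G(w)\|<\delta$ and then solve the program for its cell.

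Suppose $G(w^*)=0$ with $\|w^*\|\leq R$. Let $\Lambda\geq1$ be a Lipschitz constant for $G$, and let $\epsilon=\delta/(2R)$. The strongly monotone map $G_\epsilon=G+\epsilon I$ has a zero $w_\epsilon$. Monotonicity of $G$ gives $(w_\epsilon-w^*)\tr w_\epsilon\leq0$, so $\|w_\epsilon\|\leq R$ and $\|G(w_\epsilon)\|\leq\delta/2$. Any $w$ with $\|G(w)\|\geq\delta$ is therefore at distance at least $\delta/(2\Lambda)$ from $w_\epsilon$, and
\[
\frac{G_\epsilon(w)\tr(w-w_\epsilon)}{\|G_\epsilon(w)\|}\geq\frac{\epsilon}{\Lambda+\epsilon}\cdot\frac{\delta}{2\Lambda}
\]
So the cut through $w$ with normal $G_\epsilon(w)$ keeps a ball of this radius around $w_\epsilon$. Started from the ball of radius $R+1$, the ellipsoid method must reach a center with $\|G(w)\|<\delta$ in polynomially many steps. If it fails to, $G$ has no zero.
\end{proof}

Existence holds up to the second threshold.

\begin{lemma}\label{lem:member}
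For a family of positive definite matrices whose second threshold exceeds $\alpha$, a Galerkin solution always exists, and finding one is in PPAD.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:signs}, $w\tr G(w)\leq0$ implies $\|\Phi w\|\leq\alpha\|q\|/\mu_2$, and hence $\|w\|_\infty<R$ for a computable $R=2^{\poly(\mathcal L)}$. Map $w\in[-R,R]^k$ to the projection of $w-G(w)$ onto this cube. A fixed point satisfies $w\tr G(w)\leq0$, so it is interior, and is a zero of $G$. The map is computed by additions, rational multiples and maxima, and finding an exact fixed point of such a self-map of a cube is in PPAD~\cite{ey}.
\end{proof}

\section{Building blocks}

For the lower bounds we fix one member $A$ of the family, and until Section~\ref{sec:examples} we write $H(z)=\alpha Az_+-z_-$. We may take $M$ to be a direct sum of copies of $A$: to embed it in a larger matrix, pad $\Phi$ and $q$ with zero rows, which leaves~(\ref{eq:G}) unchanged. The map $H$ is Lipschitz and positively homogeneous, and
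\begin{equation}\label{eq:odd}
H(z)-H(-z)=(I+\alpha A)z
\end{equation}
The basis connects the copies of $H$ much as a network connects nonlinear resistors~\cite{minty}. We first allow constant offsets in these connections.

\begin{definition}
A map $g:\Re^k\to\Re^k$ is realizable if
\[
g(w)=\sum_j\lambda_jU_j\tr H(U_jw+p_j)
\]
with rational $U_j$, $p_j$ and $\lambda_j>0$. We write $g^0(w)=\lim_{s\to\infty}g(sw)/s$, which is the same sum with every $p_j=0$.
\end{definition}

Realizable maps are closed under sums, positive multiples, and $g\mapsto U\tr g(U\cdot{}+p)$. So if a scalar function $g(t)$ is realizable, then so are $-g(-t)$, $g(at+c)$ for $a>0$, and the map $w\mapsto\ell\,g(\ell\tr w)$. By~(\ref{eq:odd}), the identity function is realizable. One extra basis vector removes the offsets:

\begin{lemma}\label{lem:homog}
Given a realizable $g$ with $\|g^0(w)\|_\infty\geq\|w\|_\infty$ for all $w$, we can construct in polynomial time a Galerkin problem with $k+1$ basis vectors and $q\geq0$, such that $(w,\tau)\mapsto w/\tau$ is a bijection from its solutions to the zeros of $g$.
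\end{lemma}
\begin{proof}
Writing $a/b=ab/b^2$ and expanding $ab$ in binary expresses each $\lambda_j$ as a short sum of rational squares. By homogeneity a square can be absorbed into $U_j$ and $p_j$, so assume $\lambda_j=1$. Put
\[
\hat g(w,\tau)=\sum_jU_j\tr H(U_jw+\tau p_j)\qquad
\psi(w,\tau)=\sum_jp_j\tr H(U_jw+\tau p_j)
\]
Let $\Lambda\geq1$ be a Lipschitz constant for both in the maximum norm, and take an integer $\theta>\Lambda$. Form $\Phi$ from the block rows $[U_j\ \ p_j]$, $[0\ \ \theta e_1]$ and $[0\ \ {-\theta}e_1]$. Let $q$ equal $1/(\alpha\theta)$ in the row containing this $-\theta$, and $0$ elsewhere. By~(\ref{eq:odd}), equation~(\ref{eq:G}) reads
\[
\hat g(w,\tau)=0\qquad\psi(w,\tau)+\theta^2(1+\alpha A_{11})\tau=1
\]
The first equation implies $\|w\|_\infty\leq\|\hat g(w,0)\|_\infty\leq\Lambda|\tau|$, so $|\psi|\leq\Lambda^2|\tau|$. The left side of the second equation then has the sign of $\tau$. So every solution has $\tau>0$ and $g(w/\tau)=0$. Conversely, if $g(w)=0$, that left side is positive at $(w,1)$, and exactly one positive multiple of $(w,1)$ is a solution. Finally, $\Phi$ has full rank, since $\Phi(w,\tau)=0$ forces $\tau=0$ and $g^0(w)=0$.
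\end{proof}

\section{Large steps---I}

Suppose $\alpha>\alpha_1$, and choose $A$ with $\alpha>\alpha_1(A)$. We show that Galerkin problems can simulate any bounded ReLU network with one hidden layer. We start with a function that will confine the variables to a cube.

\begin{lemma}\label{lem:wall}
There is a realizable odd nondecreasing function $\omega$ that vanishes on $[-1,1]$ and satisfies $\omega(t)\geq t-1$ for $t\geq1$.
\end{lemma}
\begin{proof}
Take $d$ from the first half of Lemma~\ref{lem:signs}. Choose $S$ to minimize $d\tr J_Sd$, call the minimum $-\mu<0$, and let $p$ be the sign vector of that orthant. The odd realizable function
\begin{equation}\label{eq:neg}
d\tr\bigl(H(p+td)-H(p-td)\bigr)
\end{equation}
equals $-2\mu t$ near $0$, and has slope at least $-2\mu$ everywhere. By~(\ref{eq:odd}), its slope for large $t$ is $d\tr(I+\alpha A)d>0$. Adding $2\mu t$ gives a nondecreasing piecewise linear function that vanishes near $0$ and has positive final slope. Rescale its argument so that its zero set is $[-1,1]$, and multiply by a large constant.
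\end{proof}

A \emph{ridge map} is a sum $\Gamma(w)=\sum_jc_j\phi_j(\ell_j\tr w)$, where $c_j,\ell_j\in\mathbb Q^k$ and each $\phi_j$ is a continuous piecewise linear function given by a list of rational pieces. Call a map \emph{locally realizable} if, given a cube, we can construct in polynomial time a realizable map that agrees with it there.

\begin{lemma}\label{lem:local}
Every ridge map is locally realizable.
\end{lemma}
\begin{proof}
Magnifying~(\ref{eq:neg}) near $0$ gives $-t$ locally. Together with the functions $t+c$, this gives all affine functions. Magnifying $\omega$ near $1$ gives $t_+$, and reflecting gives $-t_-$. These have kinks of opposite signs, so every scalar piecewise linear $\phi$ is locally realizable, and so is $\ell\,\phi(\ell\tr w)$.

It remains to make the output direction differ from the input direction. Since $\alpha_1(A)$ is finite, $A$ has a nonzero off-diagonal entry, say $A_{21}$. Let $t=\ell\tr w+b$, and feed one copy of $H$ the vector $(t,\ c\tr w-s,\ 0,\ldots,0)$, with $s$ so large that the second entry is negative on the cube. On the cube, this copy contributes
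\[
\ell\,(\alpha A_{11}t_+-t_-)+c\,(c\tr w-s)+\alpha A_{21}\,c\,t_+
\]
The previous paragraph lets us cancel the first two terms. As $c$ is arbitrary, we obtain every map $c\,(\ell\tr w+b)_+$, and ridge maps are sums of these.
\end{proof}

\begin{lemma}\label{lem:simulate}
Given a ridge map $\Gamma$ on $\Re^k$ with every $\phi_j$ bounded, we can construct in polynomial time a Galerkin problem with $k+1$ basis vectors whose solutions correspond bijectively to the fixed points of $\Gamma$.
\end{lemma}
\begin{proof}
All norms here are maximum norms. Take $R\geq1$ with $\|\Gamma\|\leq R$ everywhere. Let $f$ be a realizable map equal to $w-\Gamma(w)$ on $[-2R,2R]^k$, and take $\Lambda$ with $\|f(w)\|\leq\Lambda(R+\|w\|)$ for all $w$. Define
\[
g_i(w)=f_i(w)+R(3\Lambda+2)\,\omega(w_i/R)
\]
If $\|w\|\geq2R$, the largest coordinate of $w$ gives
\[
\|g(w)\|\geq\tfrac12(3\Lambda+2)\|w\|-\tfrac32\Lambda\|w\|=\|w\|
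\]
So $g$ has no zero there, and $\|g^0(w)\|\geq\|w\|$ everywhere. If $R<|w_i|\leq\|w\|\leq2R$, both terms of $g_i$ have the sign of $w_i$. On $[-R,R]^k$, which contains all fixed points of $\Gamma$, we have $g(w)=w-\Gamma(w)$. So the zeros of $g$ are exactly these fixed points, and Lemma~\ref{lem:homog} applies.
\end{proof}

It follows that Lemma~\ref{lem:cea} fails past $\alpha_1$, with any constant. A scalar $\Gamma$ with three fixed points gives an instance with three solutions. Pick one, $\bar z$, and replace $q$ by $(\bar z_--\alpha M\bar z_+)/\alpha$. This preserves $\Phi\tr q$ and makes $z^*=\bar z$. The representation error is now zero, and the other two solutions are still present.

Next we need a hard fixed point problem in few dimensions. As in Hirsch, Papadimitriou and Vavasis~\cite{hpv}, we embed the line as a curve. As in Rubinstein~\cite{rubinstein}, we first make its steps local, here by reversible computation~\cite{bennett}. The saving in dimension comes from packing many bits into each coordinate, so that a single sum of ridge functions can check all of the local conditions.

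\begin{lemma}\label{lem:eol}
Given an \textsc{End-of-Line} instance of size $m$ and an integer $2\leq r\leq m$, we can construct in time $2^{O(m/r)}\poly(m)$ a ridge map in dimension $O(r)$, with bounded $\phi_j$, each of whose fixed points yields a solution.
\end{lemma}
\begin{proof}
\emph{Local steps.} Use four bit registers $(x,a,y,b)$. An instruction adds to one bit, modulo 2, a function of at most two other bits, so it is its own inverse. Consider two programs of $O(m)$ instructions, both started from $(x,0,0,0)$.
\begin{itemize}
\item The first writes the gate values of $S(x)$ into $a$, copies the output into $y$, and writes the gate values of $P(y)$ into $b$.
\item The second copies $x$ into $y$ and clears $x$. It then writes the gate values of $P(y)$ into $b$, copies the output into $x$, and writes the gate values of $S(x)$ into $a$.
\end{itemize}
Arrange in a cycle the first program, one idle instruction, and the second program in reverse. A state consists of the registers and a counter giving the position in the cycle. Let $\sigma$ execute one instruction, and let $\pi=\sigma^{-1}$. Call a state \emph{valid} if it can be reached, forward or backward, from some $(x,0,0,0)$ at the start of the cycle without crossing the idle instruction. For each counter value, validity is a conjunction of $O(m)$ conditions on at most three bits: one register is arbitrary, and every other bit is either zero or correctly computed.

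The first program on $x$ and the second on $x'$ end with the same registers exactly when $x'=S(x)$ and $x=P(x')$. Let $o$ be the state at the end of the second program on $0$. Then $o$ is valid and $\pi o$ is not. Any valid $u$ with $\sigma u$ invalid, or valid $u\neq o$ with $\pi u$ invalid, yields a solution of \textsc{End-of-Line}.

\emph{Gates.} Encode a state as a point of the grid $\mathcal G=\{0,\ldots,B-1\}^r$, using one coordinate for the counter and $O(m/r)$ bits in each of the others. We can take $B=2^{O(m/r)}+O(m)$. Let $\chi(u)$ count the validity conditions that $u$ violates, including the conditions that its coordinates be in range.

A \emph{gate} is a sum of piecewise linear functions of linear forms in the inputs and earlier gates. On $\mathcal G$, the function $\chi$ and each coordinate of $\sigma$ and $\pi$ is a sum of $O(m^2)$ functions of at most four coordinates. Any function of $u_1,\ldots,u_4$ on the grid is a piecewise linear function of $u_1+Bu_2+B^2u_3+B^3u_4$ with $O(B^4)$ pieces. So each of these quantities takes one gate. We interpolate linearly, with constant tails, so that $\chi\geq0$ off the grid too.

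Let $[X]$ be a continuous coordinatewise rounding that gives the nearest grid point whenever every coordinate is within $1/4$ of it. For $c\geq0$, let $\clip(a,c)=(a+c)_+-(a-c)_+-c$, which truncates each coordinate of $a$ to $[-c,c]$. Both take one gate per coordinate.

\emph{The map.} The inputs are $X,Y\in[-1,B]^r$ and $s,t\in[-2,2]$. With $u=[X]$ and $v=[Y]$, and with $\dist$ measured in the $1$-norm, define
\begin{align*}
D_0&=(X-o,\ \ Y-o,\ \ t-1)\\
D_1&=\bigl(X-u,\ \ Y-u-\clip(\sigma u-u,2Bs_+),\\
&\qquad s_++\min(s_-,2\|u-o\|_1)+|t|-1\bigr)\\
D_2&=\bigl(X-v-\clip(\pi v-v,2Bs_+),\ \ Y-v,\ \ |s|+|t|-1\bigr)\\
\rho_1&=\|D_1\|_1+t_-+\chi(u)+\dist(X,\mathcal G)\\
\rho_2&=\|D_2\|_1+t_++\chi(v)+\dist(Y,\mathcal G)+(1-\|v-o\|_1)_+
\end{align*}
The zero set of $\rho_1$ has one arc for each valid $u$. It lies over the upper half of the diamond $|s|+|t|=1$, and carries $(X,Y)$ from $(u,u)$ to $(u,\sigma u)$. The arcs of $\rho_2$ lie over the lower half, and carry $(\pi v,v)$ to $(v,v)$. The state $o$ has no lower arc, and its upper arc enters from the face $s=-2$ along $t=1$.

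Put $c_0=(-\frac32-s)_+$ and $c_j=(\frac14-\rho_j)_+$ for $j=1,2$. The map adds
\[
-\sum_{j=0}^2\clip(D_j,c_j)\ \text{ to }(X,Y,t),\qquad
\tfrac18-\min(\rho_1,\rho_2)\ \text{ to }s
\]
and then truncates to the input box. This computation uses $O(r)$ gates in constant depth. We obtain a ridge map by giving every gate its own coordinate. We make each $\phi_j$ constant outside an interval that contains all values of its argument for inputs in the box. At a fixed point the inputs lie in the box, so by induction on depth all gates have their correct values.

\emph{Overlaps.} Call $j$ active if $c_j>0$. If $1$ is active, $u$ is a valid state. If $2$ is active, $v$ is a valid state other than $o$. We claim that all active $D_j$ are equal.

Suppose $1$ and $2$ are active. Then $|t|<1/4$, and so $|s|>1/2$. If $s>1/2$, the integer points $(u,\sigma u)$ and $(\pi v,v)$ are both within $1/4$ of $(X,Y)$, so they coincide. If $s<-1/2$, the same reasoning gives $u=v\neq o$. In both cases $D_1=D_2$. Next suppose $0$ is active, so that $s<-3/2$. Then $2$ is inactive, and $1$ can be active only if $u=o$ and $t>0$, in which case $D_1=D_0$.

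\emph{Fixed points.} At $s=2$ we have $\rho_1,\rho_2\geq1$, so $s$ decreases. At $s=-2$ the increment of $(X,Y,t)$ has the signs of $-D_0$. A fixed point there would have $(X,Y,t)=(o,o,1)$; but then $\rho_1=0$ and $s$ increases. So a fixed point has $|s|<2$ and $\min(\rho_1,\rho_2)=1/8$. Since $1$ or $2$ is active, $(X,Y,t)$ is interior to its box. Its increment is therefore zero, and $D_j=0$ for each active $j$.

If $\rho_1=1/8$, then $X=u$, $t=-1/8$ and $s=\pm7/8$. When $s=-7/8$ we have $Y=u\neq o$, which gives the contradiction $\rho_2=0$. When $s=7/8$ we have $Y=\sigma u$, and $\sigma u\neq o$ because $\pi o$ is invalid. So $\rho_2=0$ again, unless $\sigma u$ is invalid.

If $\rho_2=1/8$, then $Y=v\neq o$, $t=1/8$ and $s=\pm7/8$. When $s=-7/8$ we have $X=v$ and $\rho_1=0$. When $s=7/8$ we have $X=\pi v$, and $\rho_1=0$ unless $\pi v$ is invalid. Either way the fixed point yields a solution.
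\end{proof}

We can now prove part (b). Lemmas~\ref{lem:simulate} and~\ref{lem:eol} give a Galerkin problem with $k=O(r)$ and $\mathcal L=2^{O(m/r)}\poly(m)$, which has a solution by Brouwer's theorem. Taking $r=m$ proves PPAD-hardness. If the problem were solvable in time $2^{O(k^c)}\mathcal L^{O(k^{1-\epsilon})}$, with $c\geq1$ and $0<\epsilon<1$, then taking $r=\lceil m^{1/(2c)}\rceil$ would solve \textsc{End-of-Line} in time $2^{O(m^{1-\epsilon/(2c)})}$. Part (c) follows from part (b) and Lemma~\ref{lem:member}.

\section{Large steps---II}

Now suppose $\alpha>\alpha_2$, and choose $A$ with $\alpha>\alpha_2(A)$. In this range a realizable function can be nonpositive on the whole line, so one equation can force many terms to vanish at once.

\begin{lemma}\label{lem:saw}
Given a nonempty finite set $S$ of integers, we can construct in polynomial time a realizable function $\nu_S$ that vanishes on $S$ and satisfies $\nu_S(t)\leq-\dist(t,S)$ for all $t$.
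\end{lemma}
\begin{proof}
Take $d$ with $d\tr H(d)<0$, and let $h(t)=d\tr H(td)/|d\tr H(d)|$. By~(\ref{eq:odd}), $h(t)=-t-ct_-$ for some $c>2$. The functions $h(t)$ and $-h(-t)$ have kinks of opposite signs. So some positive combination of their translates equals $-\dist(t,S)+at+b$ for constants $a,b$. Let $t_0=\min S$ and $\lambda>\max(a,0)$. Add $\lambda h(t-t_0)+(\lambda-a)(t+b')$, choosing $b'$ to cancel the constant term. The result is $-\dist(t,S)-\lambda c\,(t-t_0)_-$.
\end{proof}

The $k$-SUM problem asks whether given integer lists $S_1,\ldots,S_k$ contain elements $w_i\in S_i$ with a given sum $T$. With $k$ part of the input it includes \textsc{Subset-Sum}, so it is NP-hard. Under ETH it has no algorithm whose running time is the input length to the power $o(k)$~\cite{pw}. So the next lemma proves part (d).

\begin{lemma}
$k$-SUM reduces in polynomial time to the existence of a Galerkin solution with $k+2$ basis vectors.
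\end{lemma}
\begin{proof}
Put $S_0=\{0\}$ and $S_{k+1}=\{T\}$. For $y=(w,s)\in\Re^{k+1}$, define linear forms
\[
\ell_0\tr y=s\qquad\ell_i\tr y=s+w_i\qquad\ell_{k+1}\tr y=s+w_1+\cdots+w_k
\]
and let $g(y)=\sum_{i=0}^{k+1}\ell_i\,\nu_{S_i}(\ell_i\tr y)$. The last coordinate of $g$ is $\sum_i\nu_{S_i}(\ell_i\tr y)$, a sum of nonpositive terms. It vanishes exactly when $\ell_i\tr y\in S_i$ for all $i$, and then all of $g$ vanishes. So the zeros of $g$ are the points $(w,0)$ where $w$ solves the $k$-SUM instance. The last coordinate of $g^0$ has absolute value at least $|s|+\sum_i|s+w_i|\geq\|y\|_\infty$, so Lemma~\ref{lem:homog} applies.
\end{proof}

\section{Examples}\label{sec:examples}

For several standard families we can compute both thresholds exactly.

\begin{lemma}\label{lem:table}
Let $0<\beta<L$. The following families of rational matrices are repeatable and have these thresholds:
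\[
\begin{array}{l|c|c}
\text{family}&\alpha_1&\alpha_2\\\hline
\beta\text{-strongly monotone, }\|M\|\leq L&4\beta/(L^2-\beta^2)&\alpha_1\\
\text{symmetric, spectrum in }[\beta,L]&4/(\sqrt L-\sqrt\beta)^2&\alpha_1\\
\text{linear programs, }M=\left(\begin{smallmatrix}0&-E\tr\\E&0\end{smallmatrix}\right)&0&0\\
\text{obstacle problems, }M=\mathrm{tridiag}(-1,2,-1)&2&\infty
\end{array}
\]
\end{lemma}
\begin{proof}
The first three families are closed under direct sums, up to reordering. In the fourth, deleting evenly spaced rows and columns leaves a direct sum.

Let $\|u\|=1$ and $a=u\tr Mu$. Since $\off(u)$ is the projection of $Mu$ onto a subspace orthogonal to $u$, we have $\|\off(u)\|^2\leq\|Mu\|^2-a^2$. In the first family this is at most $L^2-\beta^2$, and $a\geq\beta$. In the second, $\|Mu\|^2\leq(\beta+L)a-\beta L$, so it is at most $(a-\beta)(L-a)\leq a(\sqrt L-\sqrt\beta)^2$. These estimates bound $\alpha_1$ from below. For the matching upper bounds on $\alpha_2$, take $u=e_1$ and
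\[
\begin{pmatrix}\beta&-\sqrt{L^2-\beta^2}\\\sqrt{L^2-\beta^2}&\beta\end{pmatrix}
\qquad\text{or}\qquad
\begin{pmatrix}a&c\\c&\beta+L-a\end{pmatrix}
\]
where $a=\sqrt{\beta L}$ and $c=\sqrt{(a-\beta)(L-a)}$. The second matrix has eigenvalues $\beta$ and $L$. Both are limits of rational members of their families. For linear programs, take $E=1$ and $u=e_1$.

In the last family $\off(u)\leq0$ whenever $u\geq0$, so $\alpha_2=\infty$. With $u_0=u_{n+1}=0$ we have $u\tr Mu=\sum_{i=0}^n(u_{i+1}-u_i)^2$, and so
\[
\|\off(u)\|^2\leq2\sum_{1\leq j\leq n,\ u_j=0}(u_{j-1}^2+u_{j+1}^2)\leq2u\tr Mu
\]
Thus $\alpha_1\geq2$. The vector $(0,1,0,\ldots,1,0)$ with $j$ ones gives the ratio $8j/(4j-2)$, which tends to $2$.
\end{proof}

The first row also gives the exact limit of Gordon's error guarantee in his full setting, where $F$ may be nonlinear and $C$ is any closed convex set.

\begin{lemma}
Let $F$ be $\beta$-strongly monotone and $L$-Lipschitz on $C$. If $\alpha(L^2-\beta^2)<4\beta$, then~(\ref{eq:fp}) has exactly one solution. Its error is at most the representation error times a constant depending only on $\alpha,\beta,L$.
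\end{lemma}
\begin{proof}
Given $z,z'$, let $u=\Pi_Cz-\Pi_Cz'$ and $v=z-z'-u$, so that $u\tr v\geq0$. Write $F(\Pi_Cz)-F(\Pi_Cz')=au+f$, with $f\perp u$, $a\geq\beta$ and $\|f\|^2\leq(L^2-\beta^2)\|u\|^2$. Then
\[
(u+v)\tr(\alpha au+\alpha f+v)\geq\alpha\beta\|u\|^2-\alpha\sqrt{L^2-\beta^2}\,\|u\|\|v\|+\|v\|^2
\]
The right side is a positive definite form in $(\|u\|,\|v\|)$. So the normal map $\alpha F(\Pi_Cz)+z-\Pi_Cz$ is strongly monotone as well as Lipschitz, and the proof of Lemma~\ref{lem:cea} applies.
\end{proof}

This refines the condition of Zhao and Li~\cite{zhaoli}. By Lemma~\ref{lem:table} and Theorem~\ref{thm:main}(d), at every rational step larger than $4\beta/(L^2-\beta^2)$ even existence is NP-hard to decide.

Finally, we might hope to avoid the thresholds by restricting the basis instead of the step. The only bases for which this works are those that turn the method back into that of Bertsekas.

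\begin{lemma}
Fix a closed convex cone $C$, a basis $\Phi$ and a step $\alpha>0$. If $\Pi_C$ maps $\spn(\Phi)$ into itself, then the solutions $\bar x$ of~(\ref{eq:fp}) are those of the variational inequality on $\hat C=C\cap\spn(\Phi)$. Otherwise there is a symmetric positive definite $M$ for which, with $q=0$, the representation error is zero and~(\ref{eq:fp}) has an unbounded set of solutions.
\end{lemma}
\begin{proof}
In the first case $\Pi_C\Pi_\Phi=\Pi_{\hat C}\Pi_\Phi=\Pi_{\hat C}$, which proves the claim. In the second, take $z\in\spn(\Phi)$ with $x=\Pi_Cz\notin\spn(\Phi)$, and put
\[
f=\bigl(x-z+\lambda(x-\Pi_\Phi x)\bigr)/\alpha
\]
For large $\lambda$ we have $x\tr f>0$. Then $M=ff\tr/(x\tr f)+I-xx\tr/\|x\|^2$ is positive definite, and $Mx=f$. So $\Pi_\Phi(x-\alpha Mx)=z$, and every nonnegative multiple of $(x,z)$ solves~(\ref{eq:fp}). The true solution is $x^*=z^*=0$.
\end{proof}

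\end{document}
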